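\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}

\title{A short proof of convergence of the Backward em-algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Toyota introduced the Backward em-algorithm to explain the geometry of the Arimoto algorithm. For a finite channel with positive transition probabilities and a positive initial distribution, he proved that the mutual information increases to the channel capacity, provided that every step can be carried out. We prove this theorem in the same setting by averaging one equation, which expresses the orthogonality in the definition of a projection. The only property of the Kullback--Leibler divergence that we quote is its nonnegativity. A separate contraction argument shows that every step can be carried out in exactly one way, and that the Arimoto update is the first iterate of a contraction converging to that step.
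\end{abstract}

\tableofcontents

\section{Introduction}

The capacity of a channel $(\Omega_1,r(y|x),\Omega_2)$, introduced by Shannon \cite{Shannon}, is
\[
C:=\sup_{q\in\mathcal S_1} I(q),
\]
where $\mathcal S_1$ is the set of positive input distributions and $I(q)$ is the mutual information of $q(x)\cdot r(y|x)$. It is usually computed by the algorithm of Arimoto \cite{Arimoto} and Blahut \cite{Blahut}. Toyota \cite{Toyota} obtained that algorithm as an approximation of the \emph{Backward em-algorithm}, which reverses the two projections of the em-algorithm. As in his paper, the alphabets are finite and $r(y|x)>0$ throughout.

His main theorem says that, along any infinite run of the Backward em-algorithm, the mutual information is nondecreasing and converges to $C$ \cite[Theorems 5.2 and 7.2]{Toyota}. Our purpose is to prove it directly from the definitions. Written out, the orthogonality that defines a step from $q^{(t)}$ to $q^{(t+1)}$ says that a certain function of $x$ is a constant $c_t$. We average this function against an input distribution $u$. The choices $u=q^{(t)}$ and $u=q^{(t+1)}$ give $I(q^{(t)})\le c_t\le I(q^{(t+1)})$, and an arbitrary $u$ gives convergence.

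We know three earlier routes to the theorem. Toyota first shows that two submanifolds are autoparallel, uses the projection theorem to turn the projections into minimization problems, and solves these, one by a Lagrange multiplier. He then gets monotonicity from two applications of the generalized Pythagorean theorem, and convergence from a lemma on the normalizing constant and a computation with a capacity-achieving distribution. Hayashi \cite{Hayashi} develops a much more general theory for Bregman divergences, built on Legendre duality and the Pythagorean theorem. He obtains a convergence rate and also settles the existence and uniqueness of the steps, which Toyota had left open. Finally, once the update equation is known, one can recognize it as the stationarity condition for $I(q)-D(q\|q^{(t)})$ and follow the proximal point analysis of Chen and Teboulle \cite{CT}. This uses the gradient and the concavity of $I$ and their three-point identity. Proximal interpretations of the Arimoto algorithm itself appear in \cite{Matz,Naja}.

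Our proof solves no optimization problem. It needs no autoparallelism, projection theorem, Pythagorean theorem, concavity of $I$ or capacity-achieving distribution. We do keep one idea from the earlier proofs: the final sum over $t$ is Arimoto's \cite{Arimoto}. Toyota uses it too, and computes our average in the case where $u$ achieves the capacity. The simplification is that the averaged equation is already the definition of a step, and that two more choices of $u$ replace the rest of the argument.

Sections \ref{sec:IG} and \ref{sec:capacity} recall the definitions, and Section \ref{sec:view} writes out the projections. Section \ref{sec:backward} proves the main theorem (Theorem \ref{thm:main}) and then treats the individual steps and their relation to the Arimoto algorithm. Section \ref{sec:remarks} contains closing remarks. Two proofs that the main theorem does not need are deferred to Section \ref{sec:app}.

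\section{Information Geometry}\label{sec:IG}

We use the standard definitions of \cite{AN}. Let $\mathcal S$ be the set of positive probability distributions on a finite set $\Omega$. The Kullback--Leibler divergence is $D(p\|s):=\sum_\omega p\log(p/s)$. It is nonnegative because $\log z\ge 1-1/z$.

A tangent vector of $\mathcal S$ is a function $v$ on $\Omega$ with $\sum_\omega v=0$, and the Fisher metric is $g_p(v,w):=\sum_\omega vw/p$. The $\nabla^{(m)}$-geodesic from $p$ to $s$ is $(1-\tau)p+\tau s$, and the $\nabla^{(e)}$-geodesic is the normalization of $p^{1-\tau}s^\tau$, where $0\le\tau\le1$.

\begin{defi}
Let $K$ be a submanifold of $\mathcal S$. A point $p\in K$ is a $\nabla^{(m)}$-projection (resp.\ $\nabla^{(e)}$-projection) of $s\in\mathcal S$ onto $K$ if the corresponding geodesic from $p$ to $s$ is $g$-orthogonal to $K$ at $p$.
\end{defi}

This is also the definition in \cite{Toyota}. The velocities of the two geodesics at $p$ are $s-p$ and $p\,(\log(s/p)+\mathrm{const})$. Since tangent vectors sum to zero, the two orthogonality conditions read
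\begin{align}
\nabla^{(m)}:&\qquad \sum_\omega v\,\frac{s}{p}=0 \qquad(\forall v\in T_pK),\label{eq:m}\\
\nabla^{(e)}:&\qquad \sum_\omega v\log\frac{s}{p}=0 \qquad(\forall v\in T_pK).\label{eq:e}
\end{align}

\section{Channel capacity and Arimoto algorithm}\label{sec:capacity}

Let $\mathcal S_1$, $\mathcal S_2$ and $\mathcal S_3$ be the sets of positive probability distributions on the finite sets $\Omega_1$, $\Omega_2$ and $\Omega_1\times\Omega_2$. Fix a channel, that is, a distribution $r(\cdot|x)\in\mathcal S_2$ for each $x\in\Omega_1$. For $u\in\mathcal S_1$ and $b\in\mathcal S_2$, put
\[
r_u(y):=\sum_x u(x)r(y|x),\qquad d(x,b):=D(r(\cdot|x)\|b).
\]
The mutual information of $u(x)\cdot r(y|x)$ is $I(u)=\sum_x u(x)\,d(x,r_u)$. Splitting $\log\frac{r(y|x)}{b(y)}=\log\frac{r(y|x)}{r_u(y)}+\log\frac{r_u(y)}{b(y)}$ gives the familiar identity
\begin{equation}\label{eq:split}
\sum_x u(x)\,d(x,b)=I(u)+D(r_u\|b).
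\end{equation}

For $q\in\mathcal S_1$ and $b\in\mathcal S_2$, define $A_q(b)\in\mathcal S_1$ by
\[
A_q(b)(x):=\frac{q(x)\exp d(x,b)}{\sum_{x'}q(x')\exp d(x',b)}.
\]
The Arimoto algorithm replaces $q$ by $A_q(r_q)$.

\section{Information geometric view of the channel in $\mathcal S_3$}\label{sec:view}

Following \cite{Toyota}, consider the submanifolds
\[
M:=\{q(x)\cdot r(y|x)\mid q\in\mathcal S_1\},\qquad
E:=\{a(x)\cdot b(y)\mid a\in\mathcal S_1,\ b\in\mathcal S_2\}
\]
of $\mathcal S_3$. The tangent vectors of $M$ are $h(x)r(y|x)$, and those of $E$ at $a\cdot b$ are $h(x)b(y)+a(x)k(y)$. Here $h$ and $k$ range over all functions with sum zero.

\begin{lemm}\label{lem:proj}
Let $q,a\in\mathcal S_1$ and $b\in\mathcal S_2$, and let $s\in\mathcal S_3$ have marginals $s_1,s_2$.
\begin{enumerate}
\item $a\cdot b$ is a $\nabla^{(m)}$-projection of $s$ onto $E$ if and only if $a=s_1$ and $b=s_2$.
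\item $q(x)\cdot r(y|x)$ is a $\nabla^{(e)}$-projection of $a\cdot b$ onto $M$ if and only if
\[
\log\frac{a(x)}{q(x)}-d(x,b)\quad\text{does not depend on $x$.}
\]
\end{enumerate}
\end{lemm}

\begin{proof}
In the two cases, the left-hand sides of \eqref{eq:m} and \eqref{eq:e} are respectively
\[
\sum_x h(x)\frac{s_1(x)}{a(x)}+\sum_y k(y)\frac{s_2(y)}{b(y)}
\qquad\text{and}\qquad
\sum_x h(x)\Bigl\{\log\frac{a(x)}{q(x)}-d(x,b)\Bigr\}.
\]
A function $f$ satisfies $\sum hf=0$ for all $h$ with sum zero exactly when $f$ is constant. A constant ratio of two probability distributions equals $1$.
\end{proof}

In particular, both projections exist and are unique, the second being given by $q(x)\propto a(x)e^{-d(x,b)}$. We write them as $\Pi^{(m)}:\mathcal S_3\to E$ and $\Pi^{(e)}:E\to M$.

\section{Backward em-algorithm}\label{sec:backward}

\begin{defi}[Toyota \cite{Toyota}]
Write $p^{(t)}(x,y)=q^{(t)}(x)\cdot r(y|x)\in M$. One step of the Backward em-algorithm consists of two choices.
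\begin{description}
\item[\rm 1. Backward e-step.] Choose $s\in E$ with $\Pi^{(e)}(s)=p^{(t)}$.
\item[\rm 2. Backward m-step.] Choose $p^{(t+1)}\in M$ with $\Pi^{(m)}(p^{(t+1)})=s$.
\end{description}
\end{defi}

\begin{theo}\label{thm:main}
Let $q^{(0)},q^{(1)},\ldots\in\mathcal S_1$ be a run of the Backward em-algorithm. Then $I(q^{(t)})\le I(q^{(t+1)})$ for every $t\ge0$, and
\[
0\le C-I(q^{(T)})\le\frac1T\log\frac1{\min_x q^{(0)}(x)}\qquad(T\ge1).
\]
In particular, $I(q^{(t)})$ converges to the channel capacity $C$.
\end{theo}

\begin{proof}
By Lemma \ref{lem:proj}(1), the point $s$ used in step $t$ is $q^{(t+1)}\cdot r_{q^{(t+1)}}$. By Lemma \ref{lem:proj}(2), there is therefore a constant $c_t$ such that
\begin{equation}\label{eq:step}
d(x,r_{q^{(t+1)}})=c_t+\log\frac{q^{(t+1)}(x)}{q^{(t)}(x)}\qquad(\forall x\in\Omega_1).
\end{equation}
Averaging against any $u\in\mathcal S_1$ and using \eqref{eq:split}, we obtain
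\begin{equation}\label{eq:avg}
I(u)+D(r_u\|r_{q^{(t+1)}})=c_t+\sum_x u(x)\log\frac{q^{(t+1)}(x)}{q^{(t)}(x)}.
\end{equation}
For $u=q^{(t)}$, the last sum is $-D(q^{(t)}\|q^{(t+1)})\le0$. For $u=q^{(t+1)}$, it is $D(q^{(t+1)}\|q^{(t)})\ge0$, and the divergence on the left vanishes. Hence
\[
I(q^{(t)})\le c_t\le I(q^{(t+1)}).
\]
This proves monotonicity, and shows that $c_t\le I(q^{(T)})$ for $t<T$. Now fix $u$, drop the divergence in \eqref{eq:avg}, and sum over $t=0,\dots,T-1$. Since $q^{(T)}(x)\le1$,
\[
T\bigl(I(u)-I(q^{(T)})\bigr)\le\sum_x u(x)\log\frac{q^{(T)}(x)}{q^{(0)}(x)}\le\log\frac1{\min_x q^{(0)}(x)}.
\]
Taking the supremum over $u$ completes the proof.
\end{proof}

The main theorem is now proved. The rest of this section concerns a single step. Fix $q=q^{(t)}$, and let
\[
E^{(t)}:=\{s\in E\mid \Pi^{(e)}(s)=p^{(t)}\}
\]
be the set of possible Backward e-steps. Toyota's description of this set \cite[Theorems 5.3 and 5.4]{Toyota} also follows from Lemma \ref{lem:proj}(2).

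\begin{theo}\label{thm:fibre}
$E^{(t)}=\{A_q(b)\cdot b\mid b\in\mathcal S_2\}$, and this set is $\nabla^{(e)}$-autoparallel.
\end{theo}

See Section \ref{app:fibre} for the proof. Toyota's \emph{approximate} Backward e-step selects the point $s=A_q(r_q)\cdot r_q$ of $E^{(t)}$, and his approximate Backward m-step takes a $\nabla^{(m)}$-projection $q'(x)\cdot r(y|x)$ of $s$ onto $M$. Here condition \eqref{eq:m} says that $\sum_x h(x)s_1(x)/q'(x)=0$ for all $h$ with sum zero, that is, $q'=s_1=A_q(r_q)$. So this projection is unique, and the two approximate steps make up the Arimoto update.

For the exact step, equation \eqref{eq:step} is necessary and sufficient by Lemma \ref{lem:proj}. It says that $q^{(t+1)}$ is a fixed point of
\[
G:\mathcal S_1\to\mathcal S_1,\qquad G(a):=A_q(r_a),
\]
whereas the Arimoto update is $G(q)$. To compare the two, put
\[
\rho(a,a'):=\max_x\log\frac{a'(x)}{a(x)}-\min_x\log\frac{a'(x)}{a(x)},
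\qquad
\delta:=1-\sum_y\min_x r(y|x).
\]
The function $\rho$ is Hilbert's projective metric, and $0\le\delta<1$ because $r(y|x)>0$.

\begin{theo}\label{thm:exist}
For every $q=q^{(t)}\in\mathcal S_1$, the Backward em-algorithm has exactly one next iterate $q^{(t+1)}\in\mathcal S_1$. Equivalently, $\Pi^{(m)}(M)\cap E^{(t)}$ is a single point. Moreover,
\[
\rho\bigl(G^n(q^{(t)}),q^{(t+1)}\bigr)\le\delta^n\rho\bigl(q^{(t)},q^{(t+1)}\bigr)\qquad(n\ge1).
\]
\end{theo}

See Section \ref{app:exist} for the proof. Thus every $q^{(0)}\in\mathcal S_1$ starts a unique infinite run, to which Theorem \ref{thm:main} applies. The case $n=1$ bounds the error made when the exact step is replaced by the Arimoto update.

\section{Concluding Remarks}\label{sec:remarks}

Monotonicity and convergence of the Backward em-algorithm both follow from the single identity \eqref{eq:avg}. The argument is the same whether or not the capacity is attained inside $\mathcal S_1$, and it makes no assumption on the rank of the channel matrix.

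We claim no priority for a rate of order $1/T$ or for the existence and uniqueness of the steps; see \cite{Arimoto,CT,Hayashi}. We have not seen the contraction estimate of Theorem \ref{thm:exist} stated for this algorithm, but its ingredients are classical. They are Hilbert's metric, as used by Birkhoff \cite{Birkhoff}, and Doeblin's device of removing the common part of the rows of a stochastic matrix. Tsai, Wang, Cheng and Li \cite{Tsai} use Hilbert's metric for related fixed-point iterations in information theory. Naja, Alberge and Duhamel \cite{Naja} obtain an explicit Arimoto-type update by inserting the old output distribution into an implicit one.

Our treatment is confined to the finite positive channels of \cite{Toyota}. It does not replace Hayashi's theory for general Bregman divergences, and for channels with zero entries $\delta$ can equal $1$.

\section{Appendices}\label{sec:app}

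\subsection{Proof of Theorem \ref{thm:fibre}}\label{app:fibre}

The condition in Lemma \ref{lem:proj}(2) is equivalent to $a=A_q(b)$, which gives the first assertion. In terms of $\ell=\log s$, the same condition says that $s\in\mathcal S_3$ belongs to $E^{(t)}$ exactly when $\ell$ is the sum of a function of $x$ and a function of $y$, and
\[
\sum_y r(y|x)\bigl(\ell(x,y)-\log p^{(t)}(x,y)\bigr)\quad\text{does not depend on $x$.}
\]
Both requirements are affine in $\ell$ and are unchanged when a constant is added to $\ell$. Now $\ell$ modulo constants is a global $\nabla^{(e)}$-affine coordinate on $\mathcal S_3$. Hence $E^{(t)}$ is a nonempty affine subspace in coordinates where $\nabla^{(e)}$ is ordinary differentiation, and so it is $\nabla^{(e)}$-autoparallel. \qed

\subsection{Proof of Theorem \ref{thm:exist}}\label{app:exist}

The map $a\mapsto\log a$ identifies $\mathcal S_1$ with $\mathbb R^{\Omega_1}$ modulo constants, a finite-dimensional space on which $\max-\min$ is a norm. So $(\mathcal S_1,\rho)$ is a complete metric space.

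Take $a,a'\in\mathcal S_1$, and let $\alpha$ and $\beta$ be the minimum and maximum of $\log(a'/a)$. From $e^\alpha a\le a'\le e^\beta a$ we see that $f:=\log(r_{a'}/r_a)$ takes values in $[\alpha,\beta]$. With $m(y):=\min_x r(y|x)$, we have
\[
\log\frac{G(a)(x)}{G(a')(x)}
=\sum_y r(y|x)f(y)+\kappa
=\sum_y\bigl(r(y|x)-m(y)\bigr)f(y)+\kappa',
\]
where $\kappa$ and $\kappa'$ do not depend on $x$. The weights $r(y|x)-m(y)$ are nonnegative and add up to $\delta$, so the last sum lies in $[\delta\alpha,\delta\beta]$ for every $x$. Therefore
\[
\rho(G(a),G(a'))\le\delta(\beta-\alpha)=\delta\,\rho(a,a').
\]
By Banach's theorem, a contraction of a nonempty complete metric space has exactly one fixed point. The fixed point of $G$ is $q^{(t+1)}$, and applying the last inequality $n$ times gives the stated estimate. Finally, $\Pi^{(m)}(M)$ consists of the points $a\cdot r_a$ with $a\in\mathcal S_1$, and by Theorem \ref{thm:fibre} such a point lies in $E^{(t)}$ exactly when $a=G(a)$. \qed

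\end{document}
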